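# One Disputed Label: Tight Width Bounds for Federated Learning in the Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural tangent kernel (NTK) theory shows that federated averaging (FedAvg) on a two-layer ReLU network converges and generalizes at a width $m$ that does not depend on the number of rounds $T$. The theory assumes that no input is held by two clients. Centralized training does not need this assumption, and we determine what dropping it costs FedAvg. If clients may disagree on a label, the worst-case width needed to follow the kernel predictor for $T$ rounds is $\Theta(T)$. It is $\Theta(\sqrt T)$ when no two inputs are nearly parallel. It is independent of $T$ when, in addition, no three inputs are nearly coplanar. The lower bounds use at most four inputs, only one of them disputed, and hold for every number $K\ge2$ of local steps. In these examples the training outputs and the tangent kernel behave as the theory predicts, while a vanishing fraction of the neurons drives test predictions arbitrarily far off. As a consequence, seven added examples can destroy the federated generalization guarantee.

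## 1 Introduction

In FedAvg [MMR+17], every client takes $K$ gradient steps on its own data, and a server averages the results. Huang, Li, Song and Yang [HLSY21] analyzed this method on wide two-layer ReLU networks. They proved linear convergence and a generalization bound, at a polynomial width that works for arbitrarily many rounds.

Their theorems do not ask the clients to have similar data, but they need the Gram matrix of all examples to be nonsingular. This fails as soon as an input is repeated. It therefore excludes the plainest kind of heterogeneity, in which two clients label the same input differently. For centralized gradient descent the restriction is harmless, because copies of an input can be merged and their labels averaged. This raises a question:

*Can repeated inputs also be allowed when clients take local steps?*

The answer is no in general, and we determine the price. With a disputed label, the local updates never vanish. Most neurons feel updates that cancel at the server. The exceptions are neurons whose activation changes during the local steps, which are the neurons that make the Gram matrix of [HLSY21] asymmetric. The problem is then the following:

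*How far can these few neurons travel?*

**Contributions.** With all parameters other than $m$ and $T$ fixed, we find the worst-case width at which FedAvg stays close to its kernel predictor for $T$ rounds.

| Setting | Width |
|---|---|
| $K=1$ | independent of $T$ |
| $K\ge2$ | $\Theta(T)$ |
| $K\ge2$, no two inputs nearly parallel | $\Theta(\sqrt T)$ |
| $K\ge2$, also no three inputs nearly coplanar | independent of $T$ |

- The lower bounds hold for the network and algorithm of [HLSY21], at all sufficiently small local step sizes. They show that its generalization theorem does not survive one disputed label.
- The upper bounds allow arbitrary overlaps, labels and $K$. Exact linear dependence among inputs is harmless. In particular, polynomial width suffices for all time on bounded integer data, where repeated inputs are natural.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results. Sections 5 and 6 explain the upper and lower bounds, and Section 7 discusses limitations. The appendix contains complete proofs.

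## 2 Related Work

**Federated learning of wide networks.** The analysis of [HLSY21] builds on [JGH18, DZPS19]. Later work treats deep networks [DKM22, SKZ+23]. Jian and Liu [JL25] bound the distance between FedAvg and its linearization by $O(m^{-1/2})$ uniformly in time, assuming a smooth activation and a full-rank kernel. All of these results concern data that can be interpolated. Without interpolation, the biased fixed point of FedAvg is well understood for linear and kernel models [PW20, CK21, SXY23]. Our Lemma B.3 is a routine estimate of that kind.

**Duration of the kernel regime.** With a spectral gap, centralized training stays near its linearization for all time [COB19]. Without one, Boix-Adserà and Littwin [BL23] prove a tight error bound of order $T/\sqrt m$ for gradient flow on smooth models scaled by $\sqrt m$. This is the closest tight result we know, and it covers neither ReLU nor local steps. Persistent noise is known to cause a slow drift governed by curvature [BGVV20, LWA22], also in Local SGD [GLHA23]. Growth of curvature under FedAvg is observed in [KCL26]. The drift studied here occurs only at the kinks of the ReLU, and it leaves the kernel essentially unchanged.

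**Perceptron-type iterations.** Lemma B.5(i) is the norm-growth argument of Novikoff [Nov62]. Boundedness of related iterations is classical: see the perceptron cycling theorem [BL70, AH05] and Meshulam's theorem [Mes96]. These results suggested our reduction. Their bounds depend on the conditioning of all subsets of the data, whereas random initialization lets us use only pairs and triples.

## 3 Problem Formulation

**Notations.** The *distinct* inputs are unit vectors $x_1,\dots,x_n\in\mathbb R^d$. Client $c\in[N]$ holds a set $S_c\subseteq[n]$ and a label vector $y_c\in[-1,1]^n$ supported on $S_c$. The sets cover $[n]$ and may overlap. An input is *disputed* if two clients give it different labels. We write $\Pi_c$ for the coordinate projection onto $S_c$, and $n_i$ for the number of clients holding $x_i$. Sums over $k$ run from $0$ to $K-1$.

### 3.1 Preliminaries

As in [HLSY21], the network is
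$$f(u,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(u_r^\top x),\qquad \phi(z)=\max\{z,0\}.$$
The weights $u_r(0)\sim N(0,\sigma^2I)$ and the uniform signs $a_r$ are independent, and only $u$ is trained. Let $f(u)\in\mathbb R^n$ list the outputs on the inputs.

In round $t$, client $c$ starts from $w_{0,c}(t)=u(t)$. With residuals $\rho_{k,c}(t)=\Pi_c(y_c-f(w_{k,c}(t)))$, the updates are
$$w_{k+1,c,r}=w_{k,c,r}+\frac{\eta a_r}{\sqrt m}\sum_i\rho_{k,c,i}\,x_i\,\mathbf 1[w_{k,c,r}^\top x_i\ge0],$$
$$u(t+1)=u(t)+\frac{\eta_{\rm global}}N\sum_c\big(w_{K,c}(t)-u(t)\big).$$
We assume $\eta\le1/n$, $\eta_{\rm global}\le1$ and $\sigma\le1$. Put $\tau=\eta K$ and $\bar\eta=\eta\,\eta_{\rm global}/N$.

The kernel is $\mathcal K(x,x')=x^\top x'\,(\pi-\angle(x,x'))/(2\pi)$. Let $H=(\mathcal K(x_i,x_j))_{i,j}$ and $H_c=\Pi_cH\Pi_c$, so that $\|H\|\le n/2$. We assume $\lambda=\lambda_{\min}(H)>0$, which is a condition on the distinct inputs only. The asymmetric Gram matrices of [HLSY21] are
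$$H(t,k,c)_{ij}=\frac{x_i^\top x_j}m\sum_r\mathbf 1[u_r(t)^\top x_i\ge0,\ w_{k,c,r}(t)^\top x_j\ge0].$$

**Definition 3.1.** For $q\in\{2,3\}$, let $\nu_q$ be the smallest *nonzero* $q$-dimensional volume of a parallelepiped spanned by $q$ inputs. Set $\nu_q=1$ if there is none.

### 3.2 NTK Analysis

Given forcing terms $\zeta_{k,c}(t)\in\mathbb R^n$, consider the linear recursion with $\alpha(0)=0$, $\beta_{0,c}(t)=\alpha(t)$ and
$$\beta_{k+1,c}=\beta_{k,c}+\eta\Pi_c(\zeta_{k,c}-H\beta_{k,c}),\qquad \alpha(t+1)=\alpha(t)+\frac{\eta_{\rm global}}N\sum_c\big(\beta_{K,c}(t)-\alpha(t)\big).\tag{1}$$
For $\zeta_{k,c}=y_c-f(u(0))$, this is FedAvg run on the kernel model. In that case we call $\Pi_c(\zeta_{k,c}-H\beta_{k,c})$ the *kernel residuals*, and we define the *kernel predictor*
$$g_t(x)=f(u(0),x)+\sum_i\alpha_i(t)\,\mathcal K(x,x_i).$$
It already includes the usual bias caused by local steps.

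For the network, we accumulate the actual residuals. Set $A(0)=0$, $B_{0,c}(t)=A(t)$ and
$$B_{k+1,c}=B_{k,c}+\eta\rho_{k,c},\qquad A(t+1)=A(t)+\bar\eta\sum_{k,c}\rho_{k,c}(t).$$
Then $(A,B)$ solves (1) with forcing $y_c-f(u(0))-\Delta_{k,c}(t)$, where
$$\Delta_{k,c}(t)=f(w_{k,c}(t))-f(u(0))-HB_{k,c}(t).$$
Finally, we subtract from each neuron the motion that $A$ accounts for:
$$\hat u_r(t)=u_r(t)-\frac{a_r}{\sqrt m}\sum_iA_i(t)\,x_i\,\mathbf 1[u_r(t)^\top x_i\ge0].\tag{2}$$

**Definition 3.2.** An *$h$-walk* is a sequence in $\mathbb R^d$ with increments $\omega_{t+1}-\omega_t=\sum_i\xi_{t,i}x_i$, where $\sum_i|\xi_{t,i}|\le h$, and $\xi_{t,i}=0$ unless $|x_i^\top\omega_t|\le h$. The walk *uses* $x_i$ at step $t$ if $\xi_{t,i}\ne0$.

## 4 Our Results

We begin with the lower bound.

**Theorem 4.1.** For every $K\ge2$ there are $\eta_0,c_K>0$ with the following property. Fix $q\in\{1,2\}$, $N\ge4$, $\eta\le\eta_0$, $\eta_{\rm global}\le1$ and $\delta\in(0,1)$. For every sufficiently small $\sigma$ there is an $m_0$ such that for every $T\ge m_0$ there is a dataset as follows.

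It has $q+2$ inputs in $\mathbb R^{q+2}$, exactly one of which is disputed. It has $\lambda\ge c_K$, and also $\nu_2\ge c_K$ if $q=2$. For a fixed unit vector $v$ and each width $m_0\le m\le T$, with probability at least $1-\delta$,
$$|f(u(T),v)-g_T(v)|\ \ge\ \sqrt{T/m^{q}}.$$
On the same event, $|f(u(t),x_i)-g_t(x_i)|$ and $\|H(t,k,c)-H\|$ are $O(m^{-1/2})$ for all $t,i,k,c$, with a constant independent of $T$.

Thus one dataset produces error at least $1$ at every width between $m_0$ and $T^{1/q}$. Small $\sigma$ is also the setting of the generalization theorem in [HLSY21]. By homogeneity, dividing the weights and labels by $\sigma$ gives an example with $\sigma=1$ whose labels are bounded independently of $m$ and $T$.

Both exponents are optimal.

**Theorem 4.2.** There is a polynomial $P$ in $n,N,1+\tau,1/\lambda,1/\sigma,1/\delta$ with the following property. Fix any dataset, any $K\ge1$ and a unit vector $x$. Choose $E$ and $T$ in one of these ways:

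- (a) $E=P\sqrt{T/m}$, for finite $T\ge1$;
- (b) $E=P\,\nu_2^{-1}\big(m^{-1/2}+\sqrt T/m\big)$, for finite $T$;
- (c) $E=P\,\nu_2^{-3}\nu_3^{-1}m^{-1/2}$, with $T=\infty$;
- (d) $E=P\,m^{-1/2}$, with $T=\infty$, provided $K=1$.

If $E\le1$, then with probability at least $1-\delta$,
$$\sup_{t\le T}|f(u(t),x)-g_t(x)|\le E.$$
In cases (c) and (d), also $\|u_r(t)-u_r(0)\|\le E$ for all $r$ and $t$.

By Lemma B.3, $g_t$ converges geometrically with ratio $1-\bar\eta K\lambda/(1+n\tau)$. So (c) extends the linear convergence of [HLSY21] to conflicting labels: the network approaches the limiting kernel predictor to within $E$ and stays there.

If the inputs are normalized integer vectors of length at most $M$, then $\nu_q\ge M^{-q}$, because a nonzero integer Gram determinant is at least $1$. Polynomial width then suffices for all time. Remark C.5 shows that the width factor $\nu_3^{-2}$ in (c) is necessary to keep every neuron near its initial value.

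We next turn to generalization. For a sample without repetitions, [HLSY21] bounds the population loss by $\sqrt{2y^\top H^{-1}y/n}+\tilde O(n^{-1/2})$ for all large $T$.

**Corollary 4.3.** Let $\mathcal D$ be any distribution whose labels lie in $[-1,1]$ and whose inputs have a density on the unit sphere of $\mathbb R^d$. Fix a sample of $n\le d-3$ linearly independent inputs, split in any way among $N\ge4$ clients. Fix $K\ge2$, $\eta\le\min\{\eta_0,1/n\}$, $\eta_{\rm global}\le1$ and $\delta$.

For every sufficiently small $\sigma$ there is a $C$ such that, whenever $m\ge C$ and $T\ge Cm$, one can add seven examples, chosen independently of the initialization, with the following effect. With probability at least $1-\delta$:

- the network's outputs on the original sample are unchanged in every round;
- the kernel predictor changes by $O(\sigma)$ everywhere;
- $\mathbb E_{(x,y)\sim\mathcal D}\min\{1,|f(u(T),x)-y|\}\ge0.48$.

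## 5 Techniques Overview

The usual NTK argument bounds the movement of a neuron by summing residual norms over time. With a disputed label this sum grows linearly. It gives movement $T/\sqrt m$ and error $T^2/\sqrt m$, so it asks for width $T^4$.

We use the *signed* sums $A(t)$ instead. They stay bounded because (1) is stable. Summation by parts then shows that $\hat u_r$ is an $h$-walk with $h\asymp m^{-1/2}$. In other words, it moves along $x_i$ only while it lies in a thin slab around the hyperplane $x_i^\perp$.

Such a walk can travel far only where nearly dependent slabs meet. Even there its squared norm grows by only $O(h^2)$ per step, which sets the scale $h\sqrt T$. About $\sqrt m$ neurons start in a given slab, about a constant number start in two transversal slabs, and with high probability none starts in three. Each neuron has output weight $m^{-1/2}$. These three counts lead to (a), (b) and (c).

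## 6 Proof Sketch

We describe the lower bound for $q=1$. The inputs are a disputed point $p$, a basis vector $e_1$, and a point $x_*\approx-e_1-\epsilon v$.

Local steps on $p$ displace each active neuron by order $m^{-1/2}$, in a direction that depends on the client. They also create residuals at $e_1$ and $x_*$ that nearly sum to zero over a round. A neuron near $e_1^\perp$ switches on or off during the round, so it feels only part of each sum.

Suppose $a_r=-1$. The input $x_*$ then pushes the neuron along $-x_*$ on both sides of the hyperplane. The input $e_1$ pushes harder along $-e_1$, but only on the positive side. The neuron is trapped, and the two pushes cancel except for a component $\epsilon v$. This can continue for order $\epsilon^{-2}$ rounds. Taking $\epsilon\asymp T^{-1/2}$, order $\sqrt m$ neurons each travel a distance of order $\sqrt{T/m}$.

For neurons with $a_r=+1$, the hyperplane is repelling. We choose the labels so that they are expelled from the range of $x_*$ and cannot cancel the effect. For $q=2$, two basis vectors hold the neuron and $x_*$ is nearly coplanar with them.

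## 7 Discussion

The nonsingularity assumption of [HLSY21] can be dropped for free when $K=1$. For $K\ge2$ the cost depends on near-dependences among pairs and triples of inputs, which $\lambda$ does not detect. Neither the training loss nor the Gram matrix reveals the resulting failure.

The hard datasets depend on $T$ and on the step sizes. Dependence on $T$ is unavoidable, because by Theorem 4.2(c) every fixed dataset is safe at large enough width. The failure needs many rounds, so it limits guarantees that are uniform in time and says little about short runs. We have not optimized $P$ and report no experiments. Whether Corollary 4.3 holds for $d\ll n$ remains open.

## Appendix

**Roadmap.** Appendix A collects probability estimates. Appendix B proves Theorem 4.2. Appendix C proves Theorem 4.1 and Corollary 4.3. Failure probabilities of $O(\delta)$ are reduced to $\delta$ by rescaling.

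## A Probability Tools

Let $\bar\omega$ denote the projection of $\omega$ onto the span of the inputs.

**Lemma A.1.** Let $\omega\sim N(0,\sigma^2I)$. Suppose $q$ inputs $x_j$ span volume $V>0$, and let $F$ be the event that $|x_j^\top\omega|\le b_j$ for each of them. Then $\Pr[F]\le\prod_jb_j/(\sigma^qV)$. If $q=2$, then also $\mathbb E[\|\bar\omega\|\mathbf 1_F]\le2\sqrt n\,b_1b_2/(\sigma V)$.

*Proof.* Within the span of these inputs, $F$ has volume $2^q\prod_j b_j/V$, and the Gaussian density is at most $(2\pi\sigma^2)^{-q/2}$. For $q=2$, the density times the norm is at most $1/(2\pi\sigma)$ in this plane. The remaining component of $\bar\omega$ is independent of $F$ and has mean norm at most $\sigma\sqrt n$. ∎

**Lemma A.2.** Fix $h>0$ and a unit vector $x$. Let $X=\{x_1,\dots,x_n,x\}$ and
$$\mathcal N=\{r:\ |u_r(0)^\top x'|\le h\text{ for some }x'\in X\}.$$
Let $\mathcal K_m(x',x'')=\frac{x'^\top x''}{m}\sum_r\mathbf 1[u_r(0)^\top x'\ge0,\ u_r(0)^\top x''\ge0]$. With probability at least $1-3\delta$,
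$$\|f(u(0))\|\le\sigma\sqrt{n/\delta},\qquad|\mathcal N|\le\frac{(n+1)mh}{\sigma\delta},\qquad\max_{X\times X}|\mathcal K_m-\mathcal K|\le\frac{n+1}{\sqrt{m\delta}}.$$

*Proof.* We have $\mathbb E\|f(u(0))\|^2=n\sigma^2/2$ and $\mathbb E|\mathcal N|\le(n+1)mh/\sigma$. Each value of $\mathcal K_m$ has mean $\mathcal K$ and variance at most $1/m$. Apply the inequalities of Markov and Chebyshev. ∎

## B Upper Bounds

In this section $P$ denotes a polynomial in the parameters listed in Theorem 4.2. It may increase from line to line.

### B.1 Approximation Result

Theorem 4.2 follows from two statements that we prove afterwards.

**Proposition B.1.** There are polynomials $Q$ and $P$ such that the following holds on the event of Lemma A.2 with $h=Q/\sqrt m$. Let $T\le\infty$. Suppose $W\ge0$ has this property: for each $t\le T$, if $\hat u_r(0),\dots,\hat u_r(t)$ is an $h$-walk for every $r$, then
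$$\frac1{\sqrt m}\sum_r\big|x'^\top(\hat u_r(t)-u_r(0))\big|\le W\qquad\text{for all }x'\in X.\tag{3}$$
Suppose also that $E':=P(W+m^{-1/2})\le1$. Then, up to round $T$:

- every $\hat u_r$ is an $h$-walk, and $\|u_r(t)-\hat u_r(t)\|\le h$;
- $\|A(t)-\alpha(t)\|\le E'$, and the residuals are within $E'$ of the kernel residuals;
- $|f(u(t),x')-g_t(x')|\le E'$ for $x'\in X$, and $\|H(t,k,c)-H\|\le E'$.

**Lemma B.2.** Let $\omega_0\sim N(0,\sigma^2I)$ and $T\ge1$. There are measurable functions $R_a,R_b$ of $\omega_0$, each bounding $\|\omega_t-\omega_0\|$ for all $h$-walks from $\omega_0$ and all $t\le T$, such that
$$\mathbb ER_a\le Ph^2\sqrt T,\qquad\mathbb ER_b\le P\nu_2^{-1}h^2(1+h\sqrt T).$$
Moreover, outside an event of probability at most $Ph^3\nu_2^{-3}\nu_3^{-1}$, every $h$-walk from $\omega_0$ stays within $20h/\nu_2$ of $\omega_0$ forever.

*Proof of Theorem 4.2.* We verify (3) in each case and apply Proposition B.1. Note that $\hat u_r(0)=u_r(0)$.

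*Cases (a) and (b).* By Markov's inequality, (3) holds with probability at least $1-\delta$ for $W=\sqrt m\,\mathbb ER_a/\delta$, and likewise for $W=\sqrt m\,\mathbb ER_b/\delta$. Substituting $h=Q/\sqrt m$ gives the stated bounds.

*Case (c).* Since $E\le1$, a union bound shows that with probability at least $1-\delta$ no neuron starts in the exceptional event of Lemma B.2. A walk from $u_r(0)$ with $r\notin\mathcal N$ never moves. So we may take $W=20h|\mathcal N|/(\nu_2\sqrt m)$. Every neuron stays within $21h/\nu_2$ of its initial value.

*Case (d).* This is a weighted form of the argument in [DZPS19]. Let $\bar y_i$ be the mean label of $x_i$. Put $\bar\rho(t)=\bar y-f(u(t))$ and $D=\bar\eta\operatorname{diag}(n_i)$. Then $A(t+1)-A(t)=D\bar\rho(t)$, and each neuron moves by at most $\|D\bar\rho(t)\|_1/\sqrt m$ in round $t$. Also
$$\bar\rho(t+1)=(I-\tilde H(t)D)\bar\rho(t),$$
where $\tilde H(t)$ is $H(t,0,c)$ with the indicator for $x_i$ replaced by the secant slope of $\phi$ between $u_r(t)^\top x_i$ and $u_r(t+1)^\top x_i$.

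Suppose all neurons are within $h/2$ of their initial values at times $t$ and $t+1$. Only neurons in $\mathcal N$ can have changed activation, so $\|\tilde H(t)-H\|\le P/\sqrt m\le\lambda/(2N)$. The spectrum of $D^{1/2}HD^{1/2}$ lies in $[\bar\eta\lambda,1]$, and $\|D\|\le N\bar\eta$. Hence $\|D^{1/2}\bar\rho\|$ contracts by the factor $1-\bar\eta\lambda/2$ in round $t$. Conversely, contraction in all rounds before $t$ gives
$$\sum_{t'\le t}\|D\bar\rho(t')\|_1\le2\sqrt n\,N\|\bar\rho(0)\|/\lambda\le Q/2,$$
by the choice of $Q$ in (6) below. This keeps all neurons within $h/2$ through time $t+1$, so both statements hold for all $t$ by induction.

Thus $\|\hat u_r(t)-u_r(0)\|$ is at most $h$, and it is zero for $r\notin\mathcal N$. We may take $W=h|\mathcal N|/\sqrt m$. ∎

### B.2 The Linear Recursion

**Lemma B.3.** There is $\Lambda=\operatorname{poly}(n,N,1+\tau,1/\lambda)\ge1$ such that each iterate of (1) has norm at most $\Lambda$ times the largest norm of the forcing terms preceding it. If the forcing does not depend on $t$, then $\alpha(t)$ converges geometrically with ratio $1-\lambda'$, where $\lambda'=\bar\eta K\lambda/(1+n\tau)$.

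*Proof.* By scaling, assume that the forcing terms have norm at most $1$. Unrolling the local steps gives
$$\beta_{k,c}-\alpha=\eta\sum_{j<k}(I-\eta H_c)^{k-1-j}\Pi_c(\zeta_{j,c}-H\alpha).\tag{4}$$
Therefore $\alpha(t+1)=(I-GH)\alpha(t)+\xi(t)$, where $\xi(t)$ depends only on the forcing, $\|\xi(t)\|\le N\bar\eta K$, and
$$G=\frac{\eta_{\rm global}}N\sum_cG_c,\qquad G_c=\eta\sum_k(I-\eta H_c)^k\Pi_c.$$

An eigenvalue $s\in(0,n/2]$ of $H_c$ gives the eigenvalue $(1-(1-\eta s)^K)/s$ of $G_c$. This lies between $\tau/(1+\tau s)$ and $1/s$. So $\frac\tau{1+n\tau}\Pi_c\preceq G_c\preceq H_c^+$, where $H_c^+$ is the pseudoinverse. The matrix $H^{1/2}H_c^+H^{1/2}$ is an orthogonal projection, and $\sum_c\Pi_c\succeq I$. It follows that
$$\lambda'I\preceq H^{1/2}GH^{1/2}\preceq I.$$
Thus $I-GH$ contracts the norm $\|H^{1/2}\cdot\|$ by the factor $1-\lambda'$. This proves convergence and gives $\|\alpha(t)\|\le\sqrt n\,N(1+n\tau)\lambda^{-3/2}$. Finally, (4) gives $\|\beta_{k,c}-\alpha\|\le\tau(1+n\|\alpha\|)$. ∎

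### B.3 Reduction to Walks

Order the steps $(t,k)$ lexicographically.

**Lemma B.4.** Suppose all residuals before step $(t,k)$ satisfy $\tau\|\rho\|_1\le h\sqrt m/2$, and $\|A(t')\|_1\le h\sqrt m/2$ for $t'\le t$. Then $\hat u_r(0),\dots,\hat u_r(t)$ is an $h$-walk. Up to step $(t,k)$, each iterate of neuron $r$ in round $t'$ lies within $h$ of $\hat u_r(t')$. If neuron $r$ is never active on some input, that coordinate may be omitted from both norms.

*Proof.* In round $t'$, the local iterates of the neuron lie within $h/2$ of $u_r(t')$. So does $\hat u_r(t')$, and so does $u_r(t'+1)$ when $t'<t$.

Fix $t'<t$. Let $\chi_i$, $\chi_i^+$ and $\chi_{k,c,i}$ be the activation indicators on $x_i$ of $u_r(t')$, $u_r(t'+1)$ and $w_{k,c,r}(t')$. By (2), $\hat u_r(t'+1)-\hat u_r(t')=\sum_i\xi_ix_i$ with
$$\xi_i=\frac{a_r}{\sqrt m}\Big(\bar\eta\sum_{k,c}\rho_{k,c,i}(\chi_{k,c,i}-\chi_i)-A_i(t'+1)(\chi_i^+-\chi_i)\Big).$$
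Since $\bar\eta NK\le\tau$, we get $\sum_i|\xi_i|\le h$. If $\xi_i\ne0$, some indicator differs from $\chi_i$. Then $|x_i^\top u_r(t')|\le h/2$, and so $|x_i^\top\hat u_r(t')|\le h$. An input on which the neuron is never active contributes to none of these expressions. ∎

*Proof of Proposition B.1.* Put
$$E_0=\sqrt n+\sqrt{n/\delta}+1,\qquad Q=4\sqrt n\,N(1+\tau)(1+n\Lambda)E_0/\lambda.\tag{6}$$
We show by induction that $\|\Delta_{k,c}(t)\|\le1$. Assume this at all earlier steps. The earlier forcing terms of $(A,B)$ then have norm at most $E_0$. By Lemma B.3, the coefficient vectors so far have norm at most $\Lambda E_0$, and the earlier residuals have norm at most $(1+n\Lambda)E_0$. Hence Lemma B.4 applies, (3) holds, and $B=B_{k,c}(t)$ satisfies $\|B\|_1\le Q$.

Fix $x'\in X$ and write $w=w_{k,c}(t)$. If $r\notin\mathcal N$, the walk $\hat u_r$ has not moved, so no activation of neuron $r$ on $X$ has changed. Its contribution to $f(w,x')-f(u(0),x')$ then equals its contribution to $\sum_iB_i\mathcal K_m(x',x_i)$.

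If $r\in\mathcal N$, these two contributions have absolute values at most $(|x'^\top(\hat u_r(t)-u_r(0))|+h)/\sqrt m$ and $h/\sqrt m$. Therefore
$$\Big|f(w,x')-f(u(0),x')-\sum_iB_i\mathcal K(x',x_i)\Big|\le W+\frac{2h|\mathcal N|}{\sqrt m}+Q\max_{X\times X}|\mathcal K_m-\mathcal K|\le W+\frac{P}{\sqrt m}.\tag{7}$$
So $\|\Delta_{k,c}(t)\|\le\sqrt n(W+P/\sqrt m)$. This is at most $1$ once the polynomial in $E'$ is large enough, which closes the induction.

The difference $(A-\alpha,B-\beta)$ solves (1) with forcing $-\Delta$. Lemma B.3 and (7) now give the bounds on coefficients, residuals and outputs. Only neurons in $\mathcal N$ change activation, which gives the bound on $H(t,k,c)$. ∎

### B.4 Bounding the Walks

We repeatedly use the following *confinement principle*. Suppose walks from $\omega_0$ that use only a set $I$ of inputs stay within $R$ of $\omega_0$. Suppose also that $|x_j^\top\omega_0|>R+h$ for all $x_j\notin I$. Then no walk from $\omega_0$ uses an input outside $I$, since there can be no first such use. The same holds for walks of length at most $T$.

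**Lemma B.5.** Every $h$-walk has the following properties.

- (i) If $|x_i^\top o|\le b$ for all inputs used, then $\|\omega_t-o\|^2\le\|\omega_0-o\|^2+th(3h+2b)$. In particular, $\|\omega_t-\omega_0\|\le2\|\bar\omega_0\|+2h\sqrt t$.
- (ii) If the inputs used lie on one line, then $\|\omega_t-\omega_0\|\le3h$.
- (iii) If the inputs used lie in one plane, then $\|\omega_t-\omega_0\|\le20h/\nu_2$.

*Proof.* (i) One step increases $\|\omega_t-o\|^2$ by at most $2h(h+b)+h^2$. For the second statement, take $o=\omega_0-\bar\omega_0$ and $b=0$.

(ii) If the walk moves at all, its coordinate along the line starts in $[-h,h]$ and remains in $[-2h,2h]$.

(iii) Discard the inputs outside the plane and project the walk onto it. If two nonparallel inputs satisfy $|x^\top\omega|\le4h$, then $\|\omega\|\le8h/\nu_2$. So once the norm exceeds $8h/\nu_2$, (ii) and confinement keep the walk within $3h$ of its current position. Either this happens at time $0$, or $\|\omega_0\|\le8h/\nu_2$ and $\|\omega_t\|\le8h/\nu_2+4h$ for all $t$. ∎

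*Proof of Lemma B.2.* Let $F_1$ be the event that $|x_i^\top\omega_0|\le h$ for some $i$. Then $\Pr[F_1]\le nh/\sigma$, and outside $F_1$ no walk moves.

*The bound $R_a$.* Two distinct inputs at angle $\vartheta$ satisfy
$$\lambda\le\tfrac12-H_{ij}=\tfrac12(1-\cos\vartheta)+\tfrac{\vartheta\cos\vartheta}{2\pi}\le\vartheta.$$
Call $x_j$ a *partner* of $x_i$ if $\angle(-x_i,x_j)<\lambda/2$. Each input has at most one partner. Two distinct inputs that are not partners span area at least $\lambda/\pi$.

Put $R_0=4h\sqrt T$. Suppose $|x_i^\top\omega_0|\le h$, and consider a walk that uses only $x_i$ and its partner $x_j$. If there is no partner, or if $|x_j^\top\omega_0|>4h$, it moves at most $3h$ by (ii) and confinement. Otherwise it moves at most $h\sqrt{11T}$, by (i) with $o=\omega_0$ and $b=4h$. Either way it stays within $R_0$.

Let $F_a$ be the event that two distinct inputs, not partners, satisfy $|x_i^\top\omega_0|\le h$ and $|x_j^\top\omega_0|\le R_0+h$. Using confinement outside $F_a$ and (i) on $F_a$, we may take
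$$R_a=R_0\mathbf 1_{F_1}+2\|\bar\omega_0\|\mathbf 1_{F_a}.$$
Lemma A.1 gives $\mathbb ER_a=O(n^3h^2\sqrt T/(\sigma\lambda))$.

*The bound $R_b$.* Let $F_b$ be the event that two nonparallel inputs satisfy $|x^\top\omega_0|\le4h$. By (i), (ii) and confinement, we may take
$$R_b=3h\mathbf 1_{F_1}+(2\|\bar\omega_0\|+2h\sqrt T)\mathbf 1_{F_b}.$$
Lemma A.1 gives the stated bound on its mean.

*The bound for all time.* Exclude the event that three linearly independent inputs satisfy $|x^\top\omega_0|\le21h/\nu_2$. Its probability is at most $n^3(21h/(\sigma\nu_2))^3/\nu_3$. Outside it, the inputs satisfying this inequality lie in a plane, so (iii) and confinement apply. ∎

## C Lower Bounds

Until the proof of Corollary 4.3, the constants $C$, $C_1$, $c_0$, $c_1$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$. Parameters are chosen in this order: $\eta_0$ is small given $K$; then $\sigma$ is small given $K,\eta,\eta_{\rm global},N,\delta$; then $m_0$ is large given all of these.

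### C.1 Definitions

Let $e_0,e_1,\dots,e_q,v$ be orthonormal, and let $\bar e=(e_1+\dots+e_q)/\sqrt q$. Put
$$\theta=\frac1{100K^2},\qquad\epsilon=\sqrt{\frac{c_0}{\bar\eta T}},\qquad\ell=\frac\eta{\sqrt m},$$
where $c_0$ is a small constant fixed below. Since $T\ge m_0$, we may assume that $\epsilon$ is as small as needed. The inputs are
$$e_1,\dots,e_q,\qquad p=\cos\theta\,\bar e+\sin\theta\,e_0,\qquad x_*=-\sqrt{1-\epsilon^2}\,\bar e-\epsilon v.$$
We index them by $i\in[q]$, $p$ and $*$.

Clients $1,\dots,4$ hold $p$ with provisional labels
$$(b_1,b_2,b_3,b_4)=(\tfrac12,\tfrac18,-\tfrac18,-\tfrac12).$$
Client 1 also holds $e_1,\dots,e_q$, and clients 2 and 3 also hold $x_*$, all with provisional label $0$. Other clients hold nothing. Write $y_c^0$ for these label vectors.

We shift the labels so that the zero function is a fixed point of the kernel dynamics. Let $Y$ solve
$$\sum_{k,c}\rho^\circ_{k,c}=0,\qquad\rho^\circ_{k,c}:=(I-\eta H_c)^k\Pi_c(y_c^0-Y),\tag{8}$$
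and set $y_c=\Pi_c(y_c^0-Y)$. The matrix of this linear system is $K\operatorname{diag}(n_j)+O(\eta)$, and $\sum_cy_c^0=0$. So $Y$ exists and is $O(\eta)$. The labels lie in $[-1,1]$, and only $p$ is disputed. There are $q+6$ examples in total.

Put $\psi=e_i^\top p=\cos\theta/\sqrt q\ge\frac12$. Then $H_{ip}\ge\frac16$. As $\epsilon\to0$ we have $H_{*p}\to-\theta\cos\theta/(2\pi)$, so we may assume $-\theta\le H_{*p}\le-\theta/10$. Expanding gives
$$\rho^\circ_{k,c}=y_c^0-\Pi_cY-\eta kH_cy_c^0+O(\eta^2).$$
Eliminating $Y$ with (8), we obtain, on the clients that hold each input,
$$\rho^\circ_{k,c,p}=b_c+O(\eta),\qquad\rho^\circ_{k,1,i}=\eta H_{ip}b_1\big(\tfrac{K-1}2-k\big)+O(\eta^2),\qquad\rho^\circ_{k,c,*}=\eta|H_{*p}|\,kb_c+O(\eta^2).\tag{9}$$

We next check that $\lambda=\Omega(1)$. Take $\epsilon=0$ and suppose $\alpha^\top H\alpha=0$. Then $\sum_j\alpha_jx_j\mathbf 1[\omega^\top x_j\ge0]=0$ for almost every $\omega$. For $q=2$ the four hyperplanes are distinct, and the jumps across them force $\alpha=0$. For $q=1$ the jump across $p^\perp$ forces $\alpha_p=0$, and the other two terms are supported on opposite half-spaces. So $H$ is positive definite at $\epsilon=0$, and continuity gives the bound. For $q=2$, no two inputs are parallel at $\epsilon=0$, so $\nu_2=\Omega(1)$ as well.

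### C.2 Technical Claims

**Claim C.1.** For these inputs, every $h$-walk satisfies $|x_j^\top(\omega_t-\omega_0)|\le Ch$ for all inputs $x_j$ and all $t$. If $|e_i^\top\omega_0|>(C+1)h$ for some $i\in[q]$, then also $v^\top(\omega_t-\omega_0)=O(\epsilon h)$.

*Proof.* At $\epsilon=0$, the only linear dependence among the inputs has support $J=\{e_1,\dots,e_q,x_*\}$. So every set $I\not\supseteq J$ of inputs has a Gram matrix with least eigenvalue $\Omega(1)$.

It follows that for every set $I$ and every input $x_j\notin I$, the projection of $x_j$ onto $\operatorname{span}I$ is a combination of $I$ with $O(1)$ coefficients. The only case not covered by the eigenvalue bound is $I=J$ and $x_j=p$, where the projection is $\cos\theta\,\bar e$.

Let $M_s$ be the supremum of $|x_j^\top(\omega_t-\omega_0)|$ over all $j$ and all finite walks that use at most $s$ inputs. Then $M_0=0$. Take a walk that uses exactly a set $I$ of size $s$, and let $x_j\in I$. The parts before its first use and after its last use each involve at most $s-1$ inputs. Moreover $|x_j^\top\omega|\le h$ just before the first use, and $|x_j^\top\omega|\le2h$ just after the last. So $x_j^\top\omega$ changes by at most $2M_{s-1}+3h$.

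For $x_j\notin I$, the change is $O(M_{s-1}+h)$ by the projection property, because the displacement lies in $\operatorname{span}I$. Induction on $s\le4$ proves the first statement.

Under the additional hypothesis, $e_i$ is never used, so $I\not\supseteq J$. The displacement is then a combination of $I$ with $O(h)$ coefficients. Only $x_*$ has a component along $v$, and that component is $-\epsilon$. ∎

**Claim C.2.** With probability at least $1-3\delta$, the last sentence of Theorem 4.1 holds, and for all $t,k,c$,
$$\|\alpha(t)\|\le2\Lambda\sigma/\sqrt\delta\le\eta^2,\qquad\|A(t)\|\le\eta^2,\qquad\|\rho_{k,c}(t)-\rho^\circ_{k,c}\|\le\eta^2.$$

*Proof.* Work on the event of Lemma A.2, with $x=p$ and $h=Q/\sqrt m$. With forcing $y_c$, recursion (1) has $\alpha\equiv0$ and residuals $\rho^\circ_{k,c}$, by (8). The extra forcing $-f(u(0))$ has norm at most $2\sigma/\sqrt\delta$. Lemma B.3 bounds its effect on $\alpha$ as stated. For small $\sigma$, its effect on both $\alpha$ and the kernel residuals is at most $\eta^2/2$.

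By Claim C.1, condition (3) holds for all time with $W=Ch|\mathcal N|/\sqrt m$. Proposition B.1 then gives errors at most $P/\sqrt m$, with $P$ independent of $\epsilon$. This is at most $\eta^2/2$ for $m\ge m_0$. ∎

From now on we work on this event. Define
$$U_r(t)=\frac{v^\top(u_r(t)-u_r(0))}{\epsilon\ell}.$$
The residuals at $x_*$ are $O(\eta)$, so every neuron satisfies
$$U_r(t+1)-U_r(t)=O(\bar\eta).\tag{10}$$

**Claim C.3.** There is a constant $C_1$ such that every preactivation on an input, at the server or at a client, stays within $C_1\ell$ of its initial value. Moreover $|U_r(T)|\le C_1$ in each of these cases:

- $|e_i^\top u_r(0)|>C_1\ell$ for some $i\in[q]$;
- $p^\top u_r(0)<-C_1\ell$, and $|e_i^\top u_r(0)|>C_1\eta\ell$ for some $i\in[q]$.

*Proof.* By (9) and Claim C.2, Lemma B.4 applies with $h=O(\ell)$. Also $|v^\top(u_r-\hat u_r)|\le\epsilon\eta\ell$ by (2). Claim C.1 now gives the first statement and the first case.

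In the second case the neuron is never active on $p$. All other residuals are $O(\eta)$, so Lemma B.4 applies to this neuron with $h=O(\eta\ell)$. Use Claim C.1 again. ∎

Put $L=(K-1)\psi/2\ge\frac14$. Call a neuron *regular* if $p^\top u_r(0)>C_1\ell$ and $|v^\top u_r(0)|\le\sqrt\sigma$.

**Claim C.4.** Every regular neuron satisfies $a_rU_r(T)\le O(1+\eta\bar\eta T)$. If in addition $a_r=-1$ and $|e_i^\top u_r(0)|\le L\ell/10$ for all $i\in[q]$, then $U_r(T)\ge\theta\bar\eta T/100$.

*Proof.* Drop the index $r$, and use the coordinates
$$z_i=\frac{e_i^\top u}\ell,\qquad\bar z=\frac1q\sum_{i=1}^qz_i,\qquad s=\frac{\epsilon\,v^\top u}{\ell\sqrt{q(1-\epsilon^2)}}.$$
Since $T\ge m$, we have $\epsilon/\ell\le\sqrt{c_0/\bar\eta}/\eta$. So $|s(0)|\le L/40$ for small $\sigma$. By (10), $s$ changes by $O(\epsilon^2\bar\eta T)=O(c_0)$ during $T$ rounds. Fix $c_0$ so that this change is at most $L/40$. Then $|s|\le L/20$ throughout.

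*Step 1: the update in one round.* Let $\chi_{k,c,j}$ be the neuron's local activation indicators. The server update is
$$\frac{u(t+1)-u(t)}\ell=-\bar\eta\sum_j\gamma_jx_j,\qquad\gamma_j=-\frac a\eta\sum_{k,c}\rho_{k,c,j}\chi_{k,c,j}.$$
The neuron is always active on $p$, so $\gamma_p=O(\eta)$ by (8) and Claim C.2. By (9), its local iterates satisfy $(w_{k,c}-u)/\ell=akb_c\,p+O(\eta)$.

*Step 2: the effect of $e_i$.* We have
$$\chi_{k,1,i}=\mathbf 1[z_i+ak\psi/2+O(\eta)\ge0],$$
with no error term at $k=0$. For small $\eta$, the argument increases with $k$ if $a=1$ and decreases if $a=-1$. Say that $e_i$ *acts* in the round if these $K$ indicators are not all equal. Then:

- for $a=-1$, it acts if $0\le z_i\le0.9L$, and does not act if $z_i<0$;
- for $a=+1$, it acts if $-0.9L\le z_i<0$, and does not act if $z_i\ge0$.

If it does not act, then $\gamma_i=O(\eta)$. If the indicators switch between steps $j$ and $j+1$, then for either sign of $a$, (9) gives
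$$\gamma_i=H_{ip}b_1\frac{(j+1)(K-1-j)}2+O(\eta)\ge\frac1{24}-O(\eta).$$

*Step 3: the effect of $x_*$.* For $c\in\{2,3\}$,
$$\chi_{k,c,*}=\mathbf 1[\bar z+s+akb_c\psi+O(\eta)\le0].$$
Write $\chi_k^\pm$ for this indicator on the client with $ab_c=\pm\frac18$. By (9),
$$\gamma_*=\Gamma+O(\eta),\qquad\Gamma=|H_{*p}|\sum_{k\ge1}\frac k8(\chi_k^--\chi_k^+).$$
Every term is nonnegative, so $0\le\Gamma\le\theta K^2=\frac1{100}$. The largest shift $kb_c\psi$ equals $L/4$. Hence $\Gamma\ge\theta/80$ if $|\bar z+s|\le L/5$, and $\Gamma=0$ if $|\bar z+s|\ge L/3$.

Let $\iota=\sqrt{(1-\epsilon^2)/q}\in[\frac12,1]$. Steps 1–3 show that each $z_i$ changes by $O(\bar\eta)\le L/10$ per round, and that
$$U(t+1)-U(t)=\bar\eta(\Gamma+O(\eta)),\tag{11}$$
$$z_i(t+1)-z_i(t)\ \begin{cases}\le-\bar\eta/50&\text{if }e_i\text{ acts},\\=\bar\eta(\iota\Gamma+O(\eta))&\text{otherwise}.\end{cases}\tag{12}$$

*Step 4: the case $a=-1$.* Since $\Gamma\ge0$, (11) gives $-U(T)\le O(\eta\bar\eta T)$.

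Now suppose that $|z_i|\le L/10$ for all $i$. Then $|\bar z+s|\le L/5$, so $\Gamma\ge\theta/80$. By (12), each nonnegative $z_i$ decreases and each negative $z_i$ increases, by at most $L/10$. The condition $|z_i|\le L/10$ therefore persists. If it holds initially, (11) gives $U(T)\ge\theta\bar\eta T/100$.

*Step 5: the case $a=+1$.* By (12), a coordinate $z_i$ that becomes negative stays negative. After $O(1/\bar\eta)$ further rounds it stays below $-0.8L$.

Let $t_1$ be the first round at which all $z_i$ are negative, or $T$ if there is none before $T$. Some $z_i$ is nonnegative in all rounds before $t_1$, so $e_i$ does not act in those rounds. Summing (11) and (12) and using Claim C.3 gives
$$\iota\,U(t_1)=z_i(t_1)-z_i(0)+O(\eta\bar\eta T)\le C_1+O(\eta\bar\eta T).$$
In the next $O(1/\bar\eta)$ rounds, $U$ changes by $O(1)$. After that $\bar z+s\le-3L/4$, so $\Gamma=0$, and $U$ changes by $O(\eta\bar\eta)$ per round. ∎

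### C.3 Main Results

*Proof of Theorem 4.1.* Put $\mu=m(\ell/\sigma)^q$. Then $\mu\ge(\eta/\sigma)^q$, which is as large as we wish for small $\sigma$. We may assume $\sigma\le\eta$ and $\ell\le\eta\sigma$. We define three sets of neurons by their initial values.

- The set $\mathcal C$ contains the neurons with $|e_i^\top u_r(0)|\le C_1\ell$ for all $i\in[q]$. Its expected size is $O(\mu)$.
- The set $\mathcal B\subseteq\mathcal C$ contains those that also satisfy $|p^\top u_r(0)|\le C_1\ell$, or $|v^\top u_r(0)|>\sqrt\sigma$, or $\max_{i\in[q]}|e_i^\top u_r(0)|\le C_1\eta\ell$. Its expected size is $O(\mu(\ell/\sigma+\sigma+\eta))=O(\eta\mu)$.
- The set $\mathcal T$ contains the neurons with $a_r=-1$, $e_0^\top u_r(0)\ge\sigma$, $0\le v^\top u_r(0)\le\sigma$, and $|e_i^\top u_r(0)|\le L\ell/10$ for all $i\in[q]$. Its expected size is $\Theta(\mu)$. Its members are regular for $m\ge m_0$.

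Each size is binomial with variance $O(\mu)$. By Chebyshev's inequality, all three are within $\eta\mu$ of their means, except with probability $O(1/(\eta^2\mu))\le\delta$.

A neuron outside $\mathcal B$ is either covered by Claim C.3 or is a regular member of $\mathcal C$. For neurons in $\mathcal B$ we use (10). Together with Claim C.4, this gives
$$\sum_r\phi(a_rU_r(T))=O(m+\eta\mu\bar\eta T),\qquad\sum_{r\in\mathcal T}U_r(T)=\Omega(\mu\bar\eta T).$$
Since $\eta\le\eta_0$, $T\ge m$ and $\mu\bar\eta$ is large, the second sum is at least twice the first. Therefore
$$Z:=\frac{\epsilon\ell}{\sqrt m}\Big(\sum_{r\in\mathcal T}U_r(T)-\sum_r\phi(a_rU_r(T))\Big)\ \ge\ c_1\,\epsilon\eta\mu\bar\eta\,\frac Tm\ =\ c_1\eta\sqrt{c_0\bar\eta}\,\Big(\frac\eta\sigma\Big)^q\sqrt{\frac T{m^q}}.$$
For small $\sigma$, this gives both $Z\ge2\epsilon$ and $Z\ge2\sqrt{T/m^q}$.

Let $\tilde u_r=u_r(0)+\epsilon\ell U_r(T)v$, and let $x$ be a unit vector with $v^\top x\ge0$. For neurons in $\mathcal T$, use the inequality $\phi(z+b)-\phi(z)\ge b-\phi(-z)$. For all others, use that $\phi$ is nondecreasing and 1-Lipschitz. This yields
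$$f(\tilde u,x)\le f(u(0),x)-Z\,v^\top x+\frac1{\sqrt m}\sum_{r\in\mathcal T}\phi(-u_r(0)^\top x).\tag{13}$$

At $x=v$ the last sum vanishes, and $f(\tilde u,v)=f(u(T),v)$. On the other hand,
$$|g_T(v)-f(u(0),v)|=|\alpha_*(T)\,\mathcal K(v,x_*)|\le\epsilon\le Z/2.$$
Hence $g_T(v)-f(u(T),v)\ge Z/2\ge\sqrt{T/m^q}$. The remaining assertions were proved in Section C.1 and Claim C.2. ∎

**Remark C.5.** For $q=2$ we have $\nu_3=\epsilon$, so $T=c_0/(\bar\eta\nu_3^2)$. Each neuron in $\mathcal T$ moves by $\epsilon\ell U_r(T)=\Omega(\eta\sqrt{\bar\eta T/m})$. Some neuron therefore moves a distance bounded away from zero at every width from $m_0$ up to order $\nu_3^{-2}$.

*Proof of Corollary 4.3.* Here constants may depend on everything except $m$ and $T$. Choose orthonormal $e_0,e_1,v$ orthogonal to the sample. The input distribution has a density, so after possibly replacing $v$ by $-v$ there is a $b>0$ with $\Pr_{\mathcal D}[v^\top x\ge b]\ge0.49$. Give the seven examples of the case $q=1$ to clients $1,\dots,4$.

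The outputs and activations on an input depend only on the weight components along it. So the dynamics in the span of the sample and in $\operatorname{span}(e_0,e_1,v)$ decouple exactly. This proves the first assertion. The matrix $H$ is block diagonal, so the kernel dynamics decouple too. The bound on $\alpha$ in Claim C.2 then proves the second assertion, with a constant independent of $\sigma$.

By Theorem 4.2(c) applied to the original sample, each neuron moves by $O(m^{-1/2})$ in the span of the sample. By Claim C.3, the same holds in $\operatorname{span}(e_1,p)=\operatorname{span}(e_0,e_1)$. Thus $\|u_r(T)-\tilde u_r\|=O(m^{-1/2})$, and $|f(u(T),x)-f(\tilde u,x)|=O(1)$ for all unit $x$.

Next, $\mathbb E\sum_{r\in\mathcal T}\|u_r(0)\|=O(\sqrt m)$ and $\mathbb Ef(u(0),x)^2\le1$. By Markov's inequality, two things hold with probability at least $1-2\delta$. The last term of (13) is $O(1)$ for all unit $x$, and $|f(u(0),x)|=O(1)$ outside a set of $\mathcal D$-measure $0.01$.

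On a set of measure at least $0.48$, (13) now gives
$$f(u(T),x)\le O(1)-b\sqrt{T/m}\le-2,$$
provided $T\ge Cm$ with $C$ large enough. The loss equals $1$ on this set. ∎
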